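# Learning All Parameters with Polynomial-Size Approximate Circuits for Network Reliability and DNF Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many neurosymbolic systems compile a query into an arithmetic circuit and train its parameters by gradient descent. Partial compilation shrinks the circuit by replacing sub-formulas with approximate counts, but only where no parameter is trainable. We remove this restriction for two $\#P$-hard families: two-terminal reliability in arbitrary directed graphs, and DNF formulas. A randomized polynomial-time algorithm compiles such a query, once, into a polynomial-size circuit of sums and products with non-negative constants. With high probability, the circuit has relative error at most $\varepsilon$ for *all* parameter values simultaneously. Its derivative with respect to each logit also has error at most $\varepsilon$ times the probability of the query. The circuit reads each parameter many times, and so it avoids a known lower bound for DPLL traces. Having an efficient approximate counter is not enough for such a result: all-terminal reliability has one, yet needs superpolynomial circuits of this kind for any approximation factor.

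**Keywords:** Model Counting · Parameter Learning · Knowledge Compilation · Network Reliability

## 1 Introduction

A compiled arithmetic circuit (AC) is built once and then gives the probability of a query, and its gradient, at every parameter value that training visits [8,21]. For hard queries, exact compilation is too expensive. Dierckx, Dubray and Nijssen [9] therefore proposed *partial* compilation, where a DPLL-style search stops at sub-formulas without trainable parameters and stores an approximate count. They tested it on Bayesian networks and network reliability, and they left open how to learn all the parameters in this way.

The obstacle is that an approximate count is a number, valid for one choice of weights. When every weight is trainable, one needs a small circuit that approximates a *polynomial* on the whole parameter cube. The error should be relative, since query probabilities are often exponentially small. The derivatives must be accurate too.

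We construct such circuits for two-terminal reliability and for DNF formulas (Theorem 1). The exact problem is $\#P$-hard in both cases [26], and DPLL traces can have superpolynomial size whatever the approximation factor (Proposition 1). Our circuits use the usual leaves, sums and products, without subtraction or division. They give up decomposability: a parameter may occur many times in a product. Along the way we show, for every formula, that a circuit of our form with sufficiently accurate values can be turned into one with accurate gradients (Theorem 2).

The results are theoretical. The polynomials in our bounds have large degree, and we report no experiments.

## 2 Related Work

Approximate counting at fixed weights is well understood for both families. Karp, Luby and Madras [19] gave a fully polynomial randomized approximation scheme (FPRAS) for DNF, and we reuse their decomposition. For two-terminal reliability, acyclic graphs were handled first [1,11]. Feng, Fu and Guo [10] recently settled general graphs, and Chen and Liu [6] gave another proof. These algorithms take numerical weights and return a number. Theorem 1 implies an FPRAS, and in addition makes one sum-product circuit serve for all weights.

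Our search procedure is closest to that of [10], from which we take the idea of restarting a graph search from a stored set of discovered vertices. There, stored sets depend on the whole history, and vertices are processed in an order determined by the estimates. Here, a state depends on one vertex and one sample. This bounded memory is what allows compilation.

For approximate *compilation*, de Colnet and Mengel [7] proved lower bounds for d-DNNF, and Beame et al. [4] proved lower bounds for DPLL traces that extend to relative error. Badreddine et al. [2] compile to tensor trains with bounds on the additive error. Maene et al. [20] estimate gradients by sampling models at the current weights. The gradient theorem of [9] bounds the size of an approximate derivative by the size of the exact one plus an additive term. We know of no earlier polynomial-size sum-product circuit with uniform relative error for either of our families.

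Our construction also borrows unambiguous simulation of logspace computations [23], Bernstein polynomials as used in Bernoulli factories [22], and shifted rounding as used by Saks and Zhou [24].

## 3 Learning with Approximate Circuits

This section defines the circuits, states the two theorems, and outlines the construction.

**Problem Setting** Let $F$ be a formula on $m$ independent Boolean variables, where variable $e$ is true with probability $p_e$. Let $P(p)$ be the probability of $F$. All of $p\in[0,1]^m$ is trainable. We write
$$D_e=p_e(1-p_e)\frac{\partial}{\partial p_e}$$
for the derivative with respect to the logit of $p_e$, which is the one used when $p_e$ is a sigmoid or softmax output.

A *reachability query* consists of a simple directed graph with $n\ge2$ vertices and $m$ arcs, and two vertices $s,t$. Its variables say which arcs are open. It is true if an open path leads from $s$ to $t$.

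An *AC* has sum nodes, product nodes, and leaves of the form $p_e$, $1-p_e$ or a non-negative rational constant. Our ACs have a special shape. A *program* (a monotone algebraic branching program) is an acyclic directed graph with a source and a sink, whose edges are labeled by such leaves. Its value is the sum, over source-sink paths, of the product of the labels. Its size is its number of edges, which also bounds its degree. A program is an AC of proportional size. Programs can be added, multiplied, and substituted for labels of other programs.

**Compiling Once** Our main result is the following.

**Theorem 1.** *Let $F$ be a reachability query or a DNF formula, and let $\varepsilon,\delta\in(0,1)$. A randomized algorithm, running in time polynomial in $|F|$, $1/\varepsilon$ and $\log(1/\delta)$, outputs a program $Q$ such that, with probability at least $1-\delta$,*
$$|Q(p)-P(p)|\le\varepsilon P(p)\qquad\text{and}\qquad|D_eQ(p)-D_eP(p)|\le\varepsilon P(p)\tag{1}$$
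*hold for all $p\in[0,1]^m$ and all variables $e$. (Proof in Appendix A.)*

The guarantee includes the boundary of the cube, so the circuit for the complete directed graph serves every network on $n$ vertices. Known parameters can be replaced by their values. Undirected graphs are covered, with $2\varepsilon$ in the gradient bound, by replacing each edge with two opposite arcs that share a parameter [3].

The gradient bound comes from a statement that needs no assumption on $F$.

**Theorem 2.** *Let $F$ be any formula, let $\varepsilon,\delta\in(0,1)$, and put $\kappa=\varepsilon/(10m)$. Suppose that a program $Q_0$ satisfies $|Q_0-P|\le\kappa^2P$ on $[0,1]^m$. In time polynomial in the encoding length of $Q_0$, $m$, $1/\varepsilon$ and $\log(1/\delta)$, a randomized algorithm turns $Q_0$ into a program $Q$ that, with probability at least $1-\delta$, satisfies (1) for all $p$ and $e$. (Proof in Appendix B.)*

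**Search with Bounded Memory** The core of Theorem 1 is Algorithm 1. It uses a pool of sampled networks $z_1,\dots,z_N$ and a small number $\rho$. For $k=1,2$, the *ball* $B_k(a)$ contains roughly those vertices that $a$ reaches with probability at least $\rho^k$. The state consists of a set $A$ of reached vertices and a subset $W$ of explored ones.

**Algorithm 1:** Search with bounded memory

```
Function SEARCH(s, t)
   input  : samples z_1, ..., z_N, balls B_1 and B_2, a step limit J
   output : 1 with probability close to the reliability, otherwise 0
1  (W, A) ← (∅, {s})
2  repeat J times
3     draw j uniformly from {1, ..., N}
4     foreach b ∈ A do C_b ← vertices reached from b along
                             open arcs of z_j that start in B_1(b) \ W
5     if t ∈ C_b for some b ∈ A then return 1
6     if C_b ⊆ B_1(b) for all b ∈ A then return 0
7     u ← least b ∈ A with C_b ⊄ B_1(b)            // u escapes
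8     A ← vertices reached from u along
          open arcs of z_j that start in B_2(u)
9     W ← A ∩ B_2(u)                               // forget the old state
10 return 0
```

Leaving a ball is rare. A successful configuration is therefore unlikely to contain a second, disjoint escape, and the search can commit to one escaping vertex. It can also forget its past, because a path that leaves the larger ball is unlikely to come back. After line 9, the state is determined by the pair $(u,j)$. The acceptance probability is thus given by a product of matrices of polynomial dimension.

The entries of these matrices depend on rounded parameter values, and we replace this dependence by polynomials in $p$. Parameters too small to round with small relative error are handled by a separate path expansion.

## 4 Consequences and Limits

We answer three questions: I) What does training on the circuit achieve? II) Could a partial DPLL trace do the same? III) How far can Theorem 1 be extended?

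**I) What does training on the circuit achieve?** Take queries with probabilities $P_1,\dots,P_r$, and programs $Q_1,\dots,Q_r$ satisfying (1) with $\varepsilon\le1/2$. Let $\mathcal L=-\frac1r\sum_i\log P_i$, and define $\tilde{\mathcal L}$ in the same way from the $Q_i$.

**Corollary 1.** *Wherever all $P_i$ are positive, $|\tilde{\mathcal L}-\mathcal L|\le2\varepsilon$ and $|D_e\tilde{\mathcal L}-D_e\mathcal L|\le4\varepsilon$ for every $e$.*

*Proof.* The first bound follows from $Q_i/P_i\in[1-\varepsilon,1+\varepsilon]$. Every weighted model count satisfies $|D_eP|\le P$. Hence
$$\left|\frac{D_eQ}{Q}-\frac{D_eP}{P}\right|\le\frac{|D_eQ-D_eP|}{Q}+\frac{|P-Q|}{Q}\le4\varepsilon.\qquad\square$$

A minimizer of $\tilde{\mathcal L}$ is therefore within $4\varepsilon$ of optimal for $\mathcal L$, and a stationary point of $\tilde{\mathcal L}$ is nearly stationary for $\mathcal L$. The mean absolute error used in [9] changes by at most $\varepsilon$. These bounds hold along any training trajectory, including one chosen with knowledge of the circuits. The failure probability is paid once per query, at compile time.

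**II) Could a partial DPLL trace do the same?** No. By a *partial trace* we mean an AC made of decision nodes, products of sub-circuits on disjoint variables, and non-negative constants. Consider the network with arcs $s\to a_i$, $a_i\to b_j$ and $b_j\to t$ for $1\le i,j\le k$. Its query is also a DNF with $k^2$ terms. The following is a direct consequence of [4].

**Proposition 1.** *A partial trace that approximates this query within any finite factor on the whole cube has size $2^{\Omega(\sqrt k)}$.*

*Proof.* At points of $\{0,1\}^m$, the trace is positive exactly when the query is true. Replacing positive constants by *true* and zeros by *false* gives a decision-DNNF for the formula $H_0$ of [4]. By Theorems 2.1 and 3.1 there, its size is $2^{\Omega(\sqrt k)}$. $\square$

**III) How far can Theorem 1 be extended?** It does not extend to every query with an FPRAS. All-terminal reliability, the probability that an undirected graph stays connected, has an FPRAS [14]. However, the lower bound of Jukna and Seiwert [18] applies to it.

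**Proposition 2.** *An AC that approximates the all-terminal reliability of $K_n$ within any finite factor on the whole cube has size $2^{\Omega(\sqrt n)}$.*

*Proof.* Eliminate zero constants. Put $p_e=x^{y_e}$ with $y_e>0$, and define the order of a node as the limit of $\log(\text{value})/\log x$ as $x\to0$. A leaf $p_e$ has order $y_e$, and other leaves have order $0$. Sums take minima of orders, and products add them. The order of the reliability is the weight of a minimum spanning tree. We obtain a $(\min,+)$ circuit for this weight, valid for all $y\ge0$ by continuity. Such circuits have size $2^{\Omega(\sqrt n)}$ [18]. $\square$

Two natural strengthenings of (1) are also unlikely. At $p=(\frac12,\dots,\frac12)$, the derivative $D_eP$ is positive exactly when $e$ lies on a simple $s$-$t$ path, which is NP-complete to decide [12]. Relative error for each derivative would thus imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Relative error for $1-P$ is #BIS-hard to obtain even at fixed weights [10].

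## 5 Conclusion

For two-terminal reliability and DNF queries, a single polynomial-size circuit supports learning every parameter, with guarantees on values and gradients throughout training. Several questions remain. The construction must become much smaller before it can be used in practice. It would also be useful to characterize the logic programs that admit such circuits, since Theorem 1 and Proposition 2 place two closely related queries on opposite sides.

## A Proof of Theorem 1

We prove four lemmas and then combine them. Lemmas 1 and 2 analyze Algorithm 1 for parameters on a grid. Lemma 3 deals with very small parameters, and Lemma 4 passes from the grid to polynomials.

Throughout, $S\ge2$ is an integer, $\tau=1/S$, $M=S^3$, and the *grid* is $\{0,1/M,\dots,1\}^m$. We write $a\leadsto b$ when an open path, possibly of length zero, leads from $a$ to $b$. Its probability is $H(a,b)$.

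We use two classical inequalities. Harris's inequality [15] gives
$$H(a,b)\,H(b,c)\le H(a,c).\tag{2}$$
By the BK inequality [5], increasing events occur on pairwise disjoint sets of open arcs with probability at most the product of their probabilities.

### A.1 One Step of the Search

Fix a grid point $q$. A *sample* opens each arc $e$ independently with probability $q_e$. Let $0<\rho\le1/(8n^2)$, and assume that the balls satisfy
$$H(a,c)\ge2\rho^k\ \Longrightarrow\ c\in B_k(a)\ \Longrightarrow\ H(a,c)\ge\rho^k\qquad(k=1,2).\tag{3}$$

A path is *$W$-free* if none of its arcs starts in $W$. A *state* is a pair $\sigma=(W,A)$ of vertex sets with $W\subseteq A$. Let $\Phi_t(\sigma)$ be the probability that a fresh sample has an open $W$-free path from $A$ to $t$. Put
$$h_t(\sigma)=\sum_{b\in A}H(b,t).$$

Let $\sigma(u,z)=(W',A')$ be the state built in lines 8–9 from a vertex $u$ and a sample $z$. The search that builds it inspects only arcs starting in $W'$, and every open arc starting in $W'$ ends in $A'$. By looking at the last vertex of a path in $A'$, we see that $u\leadsto t$ in $z$ exactly when $z$ has an open $W'$-free path from $A'$ to $t$. Therefore
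$$\mathbb E_z\,\Phi_t(\sigma(u,z))=H(u,t).\tag{4}$$

Consider one step from $\sigma$ with sample $z$. We say that $t$ is *found* if $t\in C_b$ for some $b\in A$, and that $b\in A$ *escapes* if $C_b\not\subseteq B_1(b)$. Let $u$ be the least escaping vertex, if there is one. Define
$$Y_t(\sigma,z)=\begin{cases}1&\text{if $t$ is found,}\\ \Phi_t(\sigma(u,z))&\text{if $t$ is not found and $u$ exists,}\\0&\text{otherwise.}\end{cases}$$

**Lemma 1.** *For every state $\sigma$ and vertex $t$, with $h=h_t(\sigma)$:*

1. *some vertex escapes with probability at most $2n^2\rho$;*
2. *$0\le Y_t(\sigma,z)\le nM\rho^{-2}h$ for every sample $z$;*
3. *$|\mathbb E_zY_t(\sigma,z)-\Phi_t(\sigma)|\le4n^3\rho h$.*

*Proof.* If $b$ escapes, then $b\leadsto y$ for some $y\notin B_1(b)$. Item 1 follows from (3) and a union bound.

An open arc has $q_e\ge1/M$. By (2) and (3), every $c\in C_b$ has $H(b,c)\ge\rho/M$. So if $t$ is found, then $1\le Mh/\rho$. Likewise, every $y\in A'$ has $H(u,y)\ge\rho^2/M$, and hence
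$$\Phi_t(\sigma(u,z))\le\sum_{y\in A'}H(y,t)\le nM\rho^{-2}H(u,t).$$
This proves item 2. For item 3 we bound two errors separately.

**Committing to $u$.** Let $\mathcal E$ be the event that $z$ has an open $W$-free path from $A$ to $t$, so that $\Pr[\mathcal E]=\Phi_t(\sigma)$. Let $\mathcal E'$ be the event that $t$ is found, or that $u$ exists and $u\leadsto t$. Let $\mathcal B$ be the event that, for some $a,b\in A$ and $y\notin B_1(a)$, there are arc-disjoint open paths from $b$ to $t$ and from $a$ to $y$. The BK inequality gives $\Pr[\mathcal B]\le2n^2\rho h$.

We claim that $\mathcal B$ holds whenever exactly one of $\mathcal E,\mathcal E'$ does. In that situation $t$ is not found, since otherwise both hold. The vertex $u$ exists. This is clear under $\mathcal E'$. Under $\mathcal E$, the path from some $b\in A$ to $t\notin C_b$ must leave $B_1(b)$, so $b$ escapes. Fix an open $W$-free path $\pi$ from $u$ to a vertex outside $B_1(u)$.

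- If only $\mathcal E$ holds, its path to $t$ shares no vertex with $\pi$, as otherwise $u\leadsto t$. So $\mathcal B$ holds.
- If only $\mathcal E'$ holds, take a simple open path from $u$ to $t$, and let $w$ be its last vertex on $\pi$. Following $\pi$ to $w$ and then this path gives an open route from $A$ to $t$, which cannot be $W$-free. So the part from $w$ onward has an arc starting at some $b\in W\subseteq A$. The part from $b$ to $t$ is arc-disjoint from $\pi$, because its arcs end outside $\pi$. So $\mathcal B$ holds.

Thus $|\Pr[\mathcal E']-\Phi_t(\sigma)|\le2n^2\rho h$.

**Forgetting the past.** Let $U=\bigcup_{b\in A}B_1(b)$. For $a\in A$, let $\chi_a$ indicate that $t$ is not found and $u=a$. It depends only on arcs starting in $U$. We have
$$\Pr[\mathcal E']-\mathbb E\,Y_t=\sum_{a\in A}\mathbb E\Big[\chi_a\big(\mathbf 1[a\leadsto t]-\Phi_t(\sigma(a,z))\big)\Big].\tag{5}$$

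Fix $a$ and write $\sigma(a,z)=(W',A')$. Let $I$ indicate that $z$ has an open $(W'\cup U)$-free path from $A'$ to $t$. Let $\psi$ be the probability of such a path in a fresh sample, for these sets $W',A'$. The arcs starting in $W'\cup U$ determine $\chi_a$, $W'$ and $A'$. Conditionally on them, the other arcs have their original law. Hence $\mathbb E[\chi_aI]=\mathbb E[\chi_a\psi]$ and $\mathbb EI=\mathbb E\psi$.

The variables $\mathbf 1[a\leadsto t]-I$ and $\Phi_t(\sigma(a,z))-\psi$ are non-negative. By (4) they have the same mean, say $\mu_a$. The $a$-th term of (5) is then a difference of two numbers in $[0,\mu_a]$.

It remains to bound $\mu_a$. If $A'=W'$, then $\Phi_t(\sigma(a,z))=\psi=\mathbf 1[t\in A']$. The event $A'\ne W'$ requires $a$ to reach a vertex outside $B_2(a)$, so it has probability at most $2n\rho^2$. A $W'$-free path to $t$ that is not $U$-free passes through $U$. By (2) and (3), this gives
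$$\Phi_t(\sigma(a,z))-\psi\le\sum_{c\in U}H(c,t)\le nh/\rho.$$
So $\mu_a\le2n^2\rho h$, and (5) is at most $2n^3\rho h$ in absolute value. Adding the two errors proves item 3. $\square$

### A.2 One Pool for All Grid Points

Draw two tables, each with $N$ rows and $m$ columns of independent uniform integers in $\{1,\dots,M\}$. For a grid point $q$, a row defines a sample: arc $e$ is open if its entry is at most $Mq_e$.

The first table defines the balls: $c\in B_k(a)$ if $a\leadsto c$ in at least $\frac32\rho^kN$ of its samples. The second table gives the pool $z_1,\dots,z_N$. Set
$$J=\lceil\log_2(2M^n/\tau)\rceil,\qquad\rho=\tau/(20n^4J).$$
For fixed tables, let $\hat H_q(s,t)$ be the probability that Algorithm 1 returns 1.

**Lemma 2.** *For a suitable $N$ polynomial in $n$, $S$ and $\log(1/\delta)$, with probability at least $1-\delta$ over the tables,*
$$|\hat H_q(s,t)-H_q(s,t)|\le\tau H_q(s,t)$$
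*for all grid points $q$ and all vertices $s,t$. Here $H_q$ denotes $H$ at parameters $q$.*

*Proof.* There are $(M+1)^m$ grid points. By Hoeffding's inequality [16] and a union bound, a polynomial $N$ makes every connection frequency in the first table accurate to within $\rho^2/2$, with probability at least $1-\delta/2$. Then (3) holds for every $q$. Condition on such a first table.

For each $q$, every possible state has the form $(\emptyset,\{a\})$ or $\sigma(a,z_i)$. Fix one such state $\sigma$ and a target $t$, conditioning on $z_i$ in the second case. The other samples remain independent. Suppose $N\ge2nM\rho^{-3}$. By Lemma 1(2), the single index $j=i$ then shifts the average of $Y_t(\sigma,z_j)$ by at most $\rho h_t(\sigma)/2$. Lemma 1 and Hoeffding's inequality now show that, except with probability $4\exp(-\Omega(N\rho^6/(nM)^2))$,
$$\Big|\frac1N\sum_{j=1}^NY_t(\sigma,z_j)-\Phi_t(\sigma)\Big|\le5n^3\rho\,h_t(\sigma),\tag{6}$$
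and at most half of the samples $z_j$ produce an escape from $\sigma$. For a polynomial $N$, a union bound makes both statements hold for all $q,a,i,t$, with probability at least $1-\delta/2$.

Fix such tables, and fix $q$ and $s$. Run the search without line 5. It produces states $\sigma_0,\sigma_1,\dots$ until no vertex escapes, and this process does not depend on the target. For each vertex $t$, define
$$f_k(t)=\Pr[t\text{ is found in steps }1,\dots,k]+\mathbb E\big[\Phi_t(\sigma_k);\ \sigma_k\text{ exists and $t$ is not yet found}\big].$$
Then $f_0(t)=H(s,t)$. Since $\Phi_b(W,A)=1$ for $b\in A$, the probability that $\sigma_k$ exists and has $b$ in its set $A$ is at most $f_k(b)$. Therefore (6) gives
$$|f_{k+1}(t)-f_k(t)|\le5n^3\rho\sum_bf_k(b)H(b,t).$$

If $f_k(b)\le2H(s,b)$ for every $b$, then by (2) the right side is at most $10n^4\rho H(s,t)$. Induction on $k$, for all targets together, yields
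$$|f_k(t)-H(s,t)|\le10n^4\rho k\,H(s,t)\le\tfrac\tau2H(s,t)\qquad(k\le J).$$

Finally, $\sigma_J$ exists with probability at most $2^{-J}$, so $0\le f_J(t)-\hat H_q(s,t)\le\frac\tau2M^{-n}$. If $H(s,t)>0$, then $H(s,t)\ge M^{-n}$ and the lemma follows. If $H(s,t)=0$, then $f_J(t)=0$ and so $\hat H_q(s,t)=0$. $\square$

### A.3 Arcs with Small Probability

Now let $p\in[0,1]^m$ be arbitrary. Split the arcs into $E_0$ and $E_1$, with $p_e\le\theta$ on $E_0$. Let $H$ be the matrix of connection probabilities, and let $R$ be the same matrix when only arcs of $E_1$ may be used. Let $T(a,b)=p_{(a,b)}$ for $(a,b)\in E_0$, and $T(a,b)=0$ otherwise.

**Lemma 3.** *With $\beta=\theta(mn+m^2)$, we have entrywise*
$$H\le\sum_{k=0}^{n-1}(RT)^kR\le(1+\beta)^nH.$$

*Proof.* A simple open path has fewer than $n$ arcs in $E_0$, and these separate it into arc-disjoint paths in $E_1$. A union bound and the BK inequality give the first inequality.

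For the second, it suffices to show
$$R+RTH\le(1+\beta)H.\tag{7}$$
Indeed, the partial sums satisfy $\Sigma_0=R\le H$ and $\Sigma_{k+1}=R+RT\Sigma_k$, so (7) gives $\Sigma_k\le(1+\beta)^kH$ by induction.

Fix $s,t$. Let $C$ be the set reached from $s$ by open arcs of $E_1$. For $e=(a,b)\in E_0$, let $\mathcal Y_e$ be the event that $a\in C$, that $e$ is open, and that $b$ reaches $t$ by an open path with no vertex in $C$.

Given $C$, the arcs of $E_0$ and the arcs starting outside $C$ have their original law. The last condition in $\mathcal Y_e$ thus has conditional probability at least $H(b,t)-\sum_{c\in C}H(c,t)$. Using (2),
$$\Pr[\mathcal Y_e]\ge R(s,a)\,p_e\,H(b,t)-\theta\sum_cR(s,c)H(c,t)\ge R(s,a)\,p_e\,H(b,t)-\theta nH(s,t).$$

Let $e'\ne e$ be another arc of $E_0$. Given $C$, if $e'$ starts in $C$, its state is independent of $\mathcal Y_e$. Hence $\Pr[\mathcal Y_e\cap\mathcal Y_{e'}]\le\theta\Pr[\mathcal Y_e]\le\theta H(s,t)$.

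Each $\mathcal Y_e$ implies that $s\leadsto t$ and $t\notin C$. Bonferroni's inequality gives
$$H(s,t)-R(s,t)\ge\Pr\Big[\bigcup_e\mathcal Y_e\Big]\ge(RTH)(s,t)-\beta H(s,t),$$
which is (7). $\square$

### A.4 From the Grid to Polynomials

A *guided program* may, in addition to the usual labels, use *tests* $[q_e\in Z]$ on a grid point $q$. A test has value 0 or 1. We write $\Gamma(p,q)$ for the value of the program.

Call $q$ a *reading* of $p$ if every $e$ satisfies one of
$$q_e=0\text{ and }p_e\le2\tau,\qquad\text{or}\qquad\tau\le q_e\le p_e\le q_e+\tau^2.$$

**Lemma 4.** *Let $\Gamma$ be a guided program with $L$ edges and constants at most $M$. Suppose that, for all $p\in[0,1]^m$:*

*(a) on every source-sink path, the product of the labels of the forms $p_e$ and $1-p_e$ is at most $P(p)$;*

*(b) $|\Gamma(p,q)-P(p)|\le\alpha P(p)$ for every reading $q$ of $p$.*

*Then one can build, in time polynomial in $m$, $S$ and the encoding length of $\Gamma$, a program $Q_0$ with $|Q_0-P|\le(\alpha+(m+2)\tau)P$ on $[0,1]^m$.*

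*Proof.* For each shift $j\in\{0,\dots,S-1\}$, define the thresholds
$$\Theta_j=\{i/M:\ S^2\le i\le M,\ i\equiv j\bmod S\}.$$
Let $r_j(x)$ be the largest element of $\Theta_j$ not exceeding $x$, or $0$ if there is none. Applied to each coordinate, $r_j$ maps $p$ to a reading of $p$.

Let $\hat p_e$ be the fraction of successes in $X$ independent trials with success probability $p_e$. The probability of any event concerning $\hat p_e$ is a polynomial in $p_e$. It has a program of size $O(X^2)$ that counts successes. Hoeffding's inequality gives
$$\Pr\big[|\hat p_e-p_e|\ge\tfrac1{6M}\big]\le\gamma:=2e^{-X/(18M^2)}.$$
Choose a polynomially bounded $X$ such that $(m+L)(2M)^L\gamma\le\tau$.

Obtain $\Gamma_j(p)$ from $\Gamma$ by replacing each test $[q_e\in Z]$ with $\Pr[r_j(\hat p_e)\in Z]$. Define
$$g_j(p)=\prod_e\Pr\big[\operatorname{dist}(\hat p_e,\Theta_j)\ge\tfrac1{3M}\big],\qquad Q_0=\frac1S\sum_jg_j\Gamma_j.$$

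The program $\Gamma$ has at most $2^L$ paths. By (a), the labels other than tests have product at most $M^LP(p)$ on each of them. Fix $p$, and put $d_j=\min_e\operatorname{dist}(p_e,\Theta_j)$.

**Case $d_j<1/(6M)$.** Then $g_j\le\gamma$, so $0\le g_j\Gamma_j\le\gamma(2M)^LP\le\tau P$.

**Case $d_j\ge1/(6M)$.** Each replaced test is within $\gamma$ of its value at $q=r_j(p)$. Hence $|\Gamma_j(p)-\Gamma(p,q)|\le L\gamma(2M)^LP\le\tau P$. By (b), $|\Gamma_j-P|\le(\alpha+\tau)P$. If moreover $d_j\ge1/(2M)$, then $g_j\ge1-m\gamma\ge1-\tau$.

In both cases $g_j\Gamma_j\le(1+\alpha+\tau)P$, which gives the upper bound on $Q_0$. Each $p_e$ is at distance less than $1/(2M)$ from at most one multiple of $1/M$. So all but at most $m$ shifts have $d_j\ge1/(2M)$. Each of these contributes $g_j\Gamma_j\ge(1-\alpha-2\tau)P$, and therefore $Q_0\ge(1-\alpha-(m+2)\tau)P$. $\square$

### A.5 Theorem 1

We use the theorem of Reinhardt and Allender [23] in the following form. Every language in NL has a nondeterministic logspace machine with polynomial-length advice such that, for good advice, members have exactly one accepting computation and non-members have none. The advice is a list of independent random weight functions. It is good for all inputs of length $\ell$ with probability at least $1-2^{-\ell}$. We pad inputs so that this failure probability is as small as needed.

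Fix the advice and all of the input except the binary digits of the integers $Mq_e$. The configuration graph of the machine, with a step counter, is then a guided program whose labels are tests and the constant 1. So every NL predicate of $q$ and the tables has a polynomial-size guided program that computes its 0/1 value.

NL is closed under complement [17,25]. It therefore contains every predicate built from a constant number of nested reachability tests and counts over polynomially many indices.

*Proof of Theorem 1.* We first build a guided program satisfying the hypotheses of Lemma 4.

**Case $F$ is a reachability query.** Draw the tables of Lemma 2. Name each state by its initial vertex or by its pair $(a,i)$. The following are NL predicates, each built from the previous ones:

- membership in a ball;
- membership in the sets $A$ and $W$ of a named state;
- membership in $C_b$, for a named state and a sample $z_j$;
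- the outcome of lines 5–7, for a named state and a sample $z_j$.

Make $J$ layers with one node per state name, and an initial node. From each node, for each $j$ and each outcome other than returning 0, place the constant $1/N$ in series with the guided program for that outcome. Lead it to the sink if the target is found, and otherwise to the new state in the next layer. For any two vertices $u,v$, this gives a guided program with value $\hat H_q(u,v)$ that has no label $p_e$ or $1-p_e$.

To obtain hypothesis (a), we multiply by a factor close to 1. Among the arcs with $q_e>0$, let $\pi_q(u,v)$ be the path that starts at $u$ and always moves to the least out-neighbor at smaller graph distance from $v$. Define
$$\Pi(u,v)=\hat H_q(u,v)\prod_{e\in\pi_q(u,v)}\frac{p_e}{q_e},$$
with value 0 if there is no such path.

The second factor has a guided program that walks from $u$ for fewer than $n$ steps and stops at $v$. A step along $e$ consists of the NL predicate that $e$ is the prescribed next arc, followed by $\sum_{i=1}^M[q_e=i/M]\cdot(M/i)\cdot p_e$. On every source-sink path of this program, whatever the values of the tests, the labels $p_e$ trace a walk from $u$ to $v$.

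Put $T(a,b)=[q_{(a,b)}=0]\cdot p_{(a,b)}$ for each arc $(a,b)$, and $T(a,b)=0$ otherwise. Let
$$\Gamma=\sum_{k=0}^{n-1}\big((\Pi T)^k\Pi\big)(s,t).$$
This guided program has polynomial size. On each of its paths, the labels $p_e$ trace a walk from $s$ to $t$. The walk contains a simple path, which is open with probability at most $P(p)$. Hence (a) holds.

For (b), let $q$ be a reading of $p$. Let $E_1=\{e:q_e>0\}$, and let $R$ be as in Lemma 3. On $E_1$ we have $q_e\le p_e\le(1+\tau)q_e$. Keeping each $p$-open arc of $E_1$ with probability $q_e/p_e$ produces a $q$-sample. A given simple path survives this with probability at least $(1+\tau)^{-n}$. Therefore
$$H_q\le R\le(1+\tau)^nH_q.$$
The second factor of $\Pi$ lies in $[1,(1+\tau)^n]$ when the path exists. With Lemma 2, we get
$$(1-\tau)(1+\tau)^{-n}R\le\Pi\le(1+\tau)^{n+1}R.$$
Each term of $\Gamma$ has at most $n$ factors $\Pi$. Lemma 3 with $\theta=2\tau$ now gives (b) with $\alpha=O(n^5\tau)$, provided $\tau\le n^{-5}$.

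**Case $F$ is a DNF.** Let $F_1,\dots,F_\ell$ be its satisfiable terms, and let $w_i(p)$ be the product of the literal weights of $F_i$. Let $c_i(p)$ be the probability that no earlier term holds, after the variables of $F_i$ are set to satisfy it. As in [19], $P=\sum_iw_ic_i$, and $w_i\le P$ for each $i$.

Estimate $c_i(q)$ by its frequency $\hat c_i(q)$ among the samples of one table. By Hoeffding's inequality and a union bound, polynomially many rows give $|\hat c_i(q)-c_i(q)|\le\tau$ for all $i$ and all grid points, with the required probability. Each $\hat c_i(q)$ is an average of logspace predicates. So
$$\Gamma=\sum_iw_i(p)\,\hat c_i(q)$$
is a guided program of polynomial size, and it satisfies (a).

The function $c_i$ is multilinear with values in $[0,1]$, so it is 1-Lipschitz in each coordinate. For a reading $q$ of $p$, this gives $|c_i(q)-c_i(p)|\le2m\tau$. Hence (b) holds with $\alpha=\ell(2m+1)\tau$.

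**Conclusion.** In both cases, choose $S$ polynomial in $|F|$ and $1/\varepsilon$ such that $\alpha+(m+2)\tau\le(\varepsilon/(10m))^2$. Apply Lemma 4 and then Theorem 2. Allow failure probability $\delta/3$ each for the tables, the advice, and Theorem 2. $\square$

## B Proof of Theorem 2

Accurate values do not by themselves give accurate derivatives, because the error may oscillate. We average $Q_0$ over small perturbations of its inputs.

For $\lambda\in[0,\kappa]^m$, define $\varphi_\lambda(p)_e=p_e-\lambda_ep_e(1-p_e)$. Then
$$\varphi_\lambda(p)_e=p_e\big((1-\lambda_e)+\lambda_ep_e\big),\qquad1-\varphi_\lambda(p)_e=(1-p_e)(1+\lambda_ep_e).$$
Both expressions are programs of constant size, so $Q_0\circ\varphi_\lambda$ is a program. We output
$$Q=\frac1K\sum_{i=1}^KQ_0\circ\varphi_{\lambda^i},$$
where the $\lambda^i$ are independent and uniform in $[0,\kappa]^m$, rounded down to finitely many bits.

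**Effect on $P$.** Let $w_x(p)$ be the weight of an assignment $x\in\{0,1\}^m$. Then $D_ew_x=(x_e-p_e)w_x$, and
$$w_x(\varphi_\lambda(p))=w_x(p)\prod_e\big(1-\lambda_e(x_e-p_e)\big).$$
Since $m\kappa\le1/10$, the product is within $2m\kappa$ of 1. Its derivative with respect to $p_e$ lies in $[0,2\kappa]$. Summing over the models of $F$ gives
$$|P\circ\varphi_\lambda-P|\le2m\kappa P,\qquad|D_e(P\circ\varphi_\lambda)-D_eP|\le3m\kappa P.\tag{8}$$

Put $\Delta(\lambda,p)=(Q_0-P)(\varphi_\lambda(p))$. The hypothesis and (8) give $|\Delta|\le2\kappa^2P(p)$. Hence $|Q-P|\le(2m\kappa+2\kappa^2)P\le\varepsilon P$ for every choice of the $\lambda^i$.

**Mean derivative of the error.** The chain rule gives
$$D_e\Delta=-\big(1-\lambda_e(1-2p_e)\big)\frac{\partial\Delta}{\partial\lambda_e}.\tag{9}$$
Integrating by parts over $\lambda_e\in[0,\kappa]$, we obtain
$$|\mathbb E_\lambda D_e\Delta|\le\frac{2+2\kappa}{\kappa}\cdot2\kappa^2P\le5\kappa P.\tag{10}$$

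**A finite average suffices for all $p$.** Let $d\ge\max(m,2)$ bound the degree of $Q_0$. Then $\Delta$ and $D_e\Delta$ have degree at most $d$ in each coordinate of $\lambda$. The Markov brothers' inequality states that a polynomial of degree $d$, bounded by $B$ on an interval of length $\kappa$, has derivative at most $2d^2B/\kappa$ in absolute value there. Together with (9), it gives
$$|D_e\Delta|\le4\kappa(1+\kappa)d^2P\le d^2P.\tag{11}$$
In particular $D_e\Delta=0$ wherever $P(p)=0$.

For fixed $e$, consider the sets
$$\{\lambda:\ D_e\Delta(\lambda,p)>yP(p)\},\qquad(p,y)\in[0,1]^m\times\mathbb R.$$
They are defined by one polynomial inequality of degree at most $2d+1$ in $m+1$ real parameters. Such a family has VC dimension $O(m\log d)$ [13].

A family of VC dimension $v$ needs $O(\eta^{-2}(v\log(1/\eta)+\log(1/\delta')))$ samples for all its empirical frequencies to be accurate to within $\eta$, with probability $1-\delta'$ [27]. Take $\eta=\kappa/(2d^2)$ and $\delta'=\delta/m$, so that $K$ is polynomial. By (11), integrating the frequencies over $y\in[-d^2,d^2]$ shows that, with probability at least $1-\delta$,
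$$\Big|\frac1K\sum_iD_e\Delta(\lambda^i,p)-\mathbb E_\lambda D_e\Delta(\lambda,p)\Big|\le\kappa P(p)\qquad\text{for all $p$ and $e$},\tag{12}$$
where the $\lambda^i$ are taken before rounding.

By (11) and the Markov brothers' inequality again, $D_e\Delta$ is $(2d^4P/\kappa)$-Lipschitz in each coordinate of $\lambda$. Rounding to $O(\log(md/\kappa))$ bits therefore changes it by at most $\kappa P$.

Adding this rounding error to (8), (10) and (12) gives
$$|D_eQ-D_eP|\le(3m+7)\kappa P\le\varepsilon P.\qquad\square$$
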